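# A Staircase of Minimax Rates for the Minimum Variance Beamformer Index under Gaussian Noise with Sparse Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum variance beamforming maps brain activity through a neuronal activity index computed from inverse sensor covariance matrices. We determine how accurately this index can be estimated from $n$ sensors and $J$ independent Gaussian stimulus and pre-stimulus samples. The noise covariance is unknown and well conditioned, with at most $m$ non-zero entries per row for a known $m$. A limited number of sources may be present, with arbitrary strengths, correlations and separations. For bounded, normalized lead fields, the minimax relative error is, up to constant factors,
$$\min\Big\{1,\ \sup_{k\ge1}\Big[\frac{m^2}{J}\log\Big(1+\frac{n^{1-1/k}}{m^2}\Big)\Big]^{k/2}\Big\}.$$
This holds when $\log n\le J^{1/7}$ and, for a fixed $\delta>0$, either $n\ge J^{1+\delta}$ or $m\le J^{1/2-\delta}$. Every $k$ is decisive in some regime, so the rate has infinitely many phase transitions. For $n\ge J^{1+\delta}$, consistent estimation is possible if and only if $m^2\log n=o(J)$. The rate is attained by a higher-order correction of a thresholded beamformer. When $\log n\ll m\ll\sqrt{J/\log n}$, we also find the minimax rate for quadratic forms, with dense loadings, in any analytic function of the noise covariance.

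**Keywords:** MEG neuroimaging, vector-beamforming, sparse covariance, functional estimation, minimax rates, phase transitions

## 1. Introduction

Magnetoencephalography (MEG) observes the magnetic field of neuronal currents at $n$ sensors outside the head. With $p$ candidate source locations, the measurements follow the model
$$\mathbf Y(t_j)=\sum_{x=1}^pH_x\mathbf m_x(t_j)+\varepsilon(t_j),\qquad 1\le j\le J. \tag{1.1}$$
Here $H_x$ is a known $n\times3$ lead field matrix, $\mathbf m_x$ is the source moment at $x$, and $\varepsilon$ is noise. At most $q$ moments are non-zero. We write $C$ for the covariance of $\mathbf Y$ and $N$ for that of $\varepsilon$. A pre-stimulus recording supplies samples of the noise alone.

Linearly constrained minimum variance beamforming (Van Veen et al., 1997) examines a location with lead field $H=H_x$ in two steps.

- **Projection step.** Minimize $\mathrm{tr}(W^TCW)$ subject to $W^TH=I_3$. The minimum is $S(C)=\mathrm{tr}\{(H^TC^{-1}H)^{-1}\}$.
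- **Mapping step.** Divide by the same quantity for the noise. This gives the neuronal activity index
$$\mathrm{NAI}=S(C)/S(N). \tag{1.2}$$

Both covariances have to be estimated, and Zhang and Liu (2015) asked how the spatial dimension $n$ and the temporal dimension $J$ limit the accuracy of the result. They inserted a thresholded sample covariance into $S$. For white noise and uncorrelated, separated sources, they proved consistency when $J\gg n^4\log n$, allowing dependent and non-Gaussian data. They also noted that a diagonal noise model is often adopted merely to avoid high-dimensional effects, and that a better covariance estimator need not give a better beamformer. This leaves open what accuracy is attainable by any method, and what correlated noise costs.

For Gaussian samples with $J>n$, the distribution of the sample beamformer power is classical (Capon and Goodman, 1970). Cheng et al. (2026) obtain local minimax limits for beamformer weights in fixed dimension. For a covariance with $m$ non-zero entries per row, thresholding has operator norm error of order $m\sqrt{\log n/J}$, which is optimal for the matrix itself (Bickel and Levina, 2008; Cai and Zhou, 2012). Among functionals, Fan et al. (2015) treat the Frobenius norm and row norms of a sparse covariance, and Fan et al. (2019) treat $\mu^TC^{-1}\mu$ when $C^{-1}\mu$ is sparse. Hong et al. (2026) construct estimators of quadratic forms in $C^{-1}$ for $n>J$. Closest to our work, Kong and Valiant (2018) estimate the explained variance of a regression without sparsity. They use unbiased estimates of polynomials in the covariance, with errors of order $n^{(k-1)/2}J^{-k/2}$ in degree $k$ when $n>J$. None of these results determines the risk for (1.2), where $H$ is dense, $N$ is sparse, and $C$ is in general neither sparse nor bounded.

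The aim of this paper is to determine that risk for independent Gaussian samples. Define
$$\lambda_k=\Big[\frac{m^2}{J}\log\Big(1+\frac{n^{1-1/k}}{m^2}\Big)\Big]^{1/2},\qquad \psi_D=\min\Big\{1,\sup_{1\le k\le D}\lambda_k^k\Big\},\qquad \psi=\psi_\infty. \tag{1.3}$$
Under Conditions (A1)–(A4) of Section 3, the minimax error of $\log\mathrm{NAI}$ is of order $\psi$, with no logarithmic gap. The term $\lambda_1\asymp J^{-1/2}$ is the parametric rate. The term $\lambda_k^k$ is the cost of the $k$-th order term in the expansion of a matrix inverse.

The upper bound builds on higher-order bias correction with split samples (Nemirovski, 2000; Robins et al., 2008). We add a partly thresholded last term, which handles the transitions. Its threshold follows the idea of Collier et al. (2017) for sparse sequences.

The lower bound hides an angle at the end of a chain of sparse random graphs. Information percolation (Polyanskiy and Wu, 2020) suggests when such an angle is undetectable, but it requires independent observations on the edges, which a sample covariance does not provide. We instead integrate by parts repeatedly inside a convolution algebra. The identities used are the Ward identities of the plane rotator model (Aizenman and Simon, 1980). The resulting bound is related to the cumulant bound of Schramm and Wein (2022), but it applies to all estimators.

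Section 2 describes the procedure and Section 3 gives the main theorem. Section 4 treats other beamformers, Section 5 gives an example, and Section 6 contains a discussion. The proofs are in Section 7. Throughout, $\|\cdot\|$ is the operator norm, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order. The relations $\lesssim$ and $\asymp$ hold for all large $J$. Their constants depend only on $M$ and $\delta$ of Section 3, and on $f$ in Theorem 6. We put
$$\ell=\log(nJ),\qquad \epsilon=m\sqrt{\ell/J}.$$

## 2. Methodology

Let $K=\lceil3/\delta\rceil$, and let $A$ be a sufficiently large constant depending on $M$ and $\delta$. Take $K+1$ disjoint blocks of size $J_*=\lfloor J/(K+1)\rfloor$ from each recording. Let $\hat C_l$ and $\hat N_l$, $0\le l\le K$, be the uncentered sample covariances of the stimulus and pre-stimulus blocks.

### 2.1 Thresholding the noise covariance matrix

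The pilot estimator $\tilde N$ is obtained from $\hat N_0$ by deleting all entries of absolute value at most $A\sqrt{\ell/J}$.

The source contribution to $C$ is dense, so we fit it separately. Let $\mathcal L_q$ be the set of positive semidefinite matrices whose range lies in the column span of at most $q$ lead fields. Put $\eta=AJ^{-1/4}$. Choose $\tilde L\in\mathcal L_q$ such that
$$|w^T(\hat C_0-\hat N_0-\tilde L)w|\le\eta\,w^T(\hat C_0+\hat N_0)w \tag{2.1}$$
for every $w$ in the column span of at most $2q$ lead fields. For each candidate set of sources, this is a semidefinite feasibility problem. We take the first feasible set and its solution of least Frobenius norm, and put $\tilde C=\tilde L+\tilde N$.

### 2.2 Beamforming

Let $\mathrm{soft}(y)=\mathrm{sign}(y)(|y|-t/\sqrt{J_*})_+$, applied entrywise, and define
$$\Omega=\tilde C^{-1},\qquad U_l=\hat C_l-\tilde C,\qquad T_l=\mathrm{soft}(\hat N_l-\tilde N),\qquad 1\le l\le K.$$
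For an order $s\le K$, put $P_0=\Omega$ and
$$P_r=\Omega U_1\Omega\cdots U_r\Omega,\qquad 1\le r\le s.$$
If $s=K$, put $P_{s+1}=0$. Otherwise put
$$P_{s+1}=\Omega U_1\Omega\cdots U_{s+1}\Omega-\Omega(U_1-T_1)\Omega\cdots(U_{s+1}-T_{s+1})\Omega.$$
The subtraction cancels the noisiest part of the first product and leaves only a small bias.

Let $\hat\Gamma$ be the symmetric part of $\sum_{r=0}^{s+1}(-1)^rH^TP_rH$. We estimate $S(C)$ by $\mathrm{tr}(\hat\Gamma^{-1})$. We estimate $S(N)$ by the *baseline version* of the same procedure, in which $\hat C_l$ is replaced by $\hat N_l$ and $\tilde L$ by $0$. The ratio of the two estimates is $\widehat{\mathrm{NAI}}$. If (2.1) is infeasible, or a matrix to be inverted is not positive definite, we set $\widehat{\mathrm{NAI}}=1$.

### 2.3 Choosing the order and the thresholding level

We take
$$s=\max\{1\le k\le K:\ n^{1-1/k}\le m^2\},\qquad t^2=A\log\big(1+n^{1-1/(s+1)}/m^2\big).$$
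Thus the order of the correction grows as the noise covariance becomes denser.

## 3. Theory

Fix $M\ge2$ and $0<\delta<1/2$. Let $n\ge3$, $1\le m\le n$ and $1\le q\le p$. These numbers are known. We use four conditions.

**(A1):** We observe $J$ samples from $\mathcal N(0,C)$ and $J$ samples from $\mathcal N(0,N)$, all independent.

**(A2):** $C=L+N$ with $L\in\mathcal L_q$ and $N\in\mathcal U_m$. Here $\mathcal U_m$ is the set of symmetric matrices with eigenvalues in $[1/M,M]$ and at most $m$ non-zero entries in each row.

Condition (A2) does not restrict the strengths of the sources, their mutual correlations, or the angles between their lead fields.

**(A3):** At the candidate location of interest, $H^TH=nI_3$, and each row of $H$ has norm at most $M$.

This is the normalization used by Zhang and Liu (2015), together with a bound on the gain of each sensor.

**(A4):** $\log n\le J^{1/7}$, $q\log(ep)\le\sqrt J$, and either $n\ge J^{1+\delta}$ or $m\le J^{1/2-\delta}$.

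The minimax risk is
$$\mathcal R=\inf_{\hat I}\ \sup_{L\in\mathcal L_q,\,N\in\mathcal U_m}\mathbb E\min\{1,|\log\hat I-\log\mathrm{NAI}|\},$$
where the infimum is over all positive estimators.

**Theorem 1** *Under Conditions (A1)–(A4), $\mathcal R\asymp\psi$. More precisely:*

*(1) The estimator $\widehat{\mathrm{NAI}}$ has maximum risk $\lesssim\psi$. For this part, (A3) can be replaced by $\mathrm{rank}(H)=3$.*

*(2) Every estimator has maximum risk $\gtrsim\psi$, even when the location of interest is known to carry the only source.*

**Corollary 2** *Under Conditions (A1)–(A4), as $J\to\infty$:*

*(1) If $n\ge J^{1+\delta}$, then $\mathcal R\to0$ if and only if $m^2\log n=o(J)$.*

*(2) If $n\ge J^{1+\delta}$, then $\mathcal R=O(J^{-1/2})$ if and only if $m^2\log n=O(\sqrt J)$.*

*(3) If $n=J^{a+o(1)}$ and $m=J^{b+o(1)}$ with $0\le b<1/2$, then $\mathcal R=J^{-e(a,b)+o(1)}$, where*
$$e(a,b)=\min_{k\ge1}\frac k2\max\Big\{1-2b,\ 1-a+\frac ak\Big\}.$$

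**Remark 3** Let $a>1$. For each integer $1\le k<a/(a-1)$, the $k$-th term is the unique minimizer at $b=a(k-1)/(2k)$, and it is constant to the right of this point. Hence $e(a,\cdot)$ has a plateau for each such $k$. The number of plateaus is unbounded as $a\downarrow1$.

**Remark 4** Plugging in the thresholded matrix does not give this accuracy for $S(N)$. Let $n\ge J^{1+\delta}$, $m\ge2$ and $\epsilon\to0$. Divide the sensor set $V^*$ of Section 7.3 into groups of size $m$, ignoring a remainder. Let $N$ have unit diagonal, entries $(A/2)\sqrt{\ell/J}$ within groups, and zeros elsewhere. For large $A$, the matrix $\tilde N$ is diagonal with probability tending to one, and $nS(\tilde N)=3+O_p(J^{-1/2})$. However,
$$nS(N)-3=n^{-1}\mathrm{tr}\{H^T(N-I)H\}+O(\epsilon^2)\gtrsim\epsilon.$$
The plug-in error is therefore of order $\epsilon$, whereas $\psi\le J^{-1/2}+\epsilon^2$.

**Remark 5** The whole map can be estimated at a logarithmic cost in sample size. Suppose all lead fields have rank three. Split the data into an odd number $B$ of groups of size $J'=\lfloor J/B\rfloor$, and take the median of the resulting estimates at each location. Assume that (A4) holds for $J'$ and that the corresponding rate $\psi'$ tends to zero. By the Markov and Hoeffding inequalities, all $p$ log-errors are $\lesssim\psi'$ with probability at least $1-pe^{-B/8}$.

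## 4. Other covariance-based beamformers

Many beamformers are built from forms $h^Tf(N)h$, where $h$ is a unit vector (Pisarenko, 1972). The conventional beamformer has $f(z)=z$ and the minimum variance beamformer has $f(z)=1/z$. Diagonal loading uses $1/(z+\epsilon_0)$, and weight normalization involves $z^{-2}$. The next theorem shows that only the degree of $f$ affects the rate.

**Theorem 6** *Let $f$ be non-constant and real analytic on an open interval containing $[1/M,M]$. Let $D$ be its degree if it is a polynomial, and let $D=\infty$ otherwise. Suppose that we observe $J$ independent samples from $\mathcal N(0,N)$. Assume the conditions on $(n,m,J)$ in (A4), together with $m/\log n\to\infty$ and $m^2\log n/J\to0$. Then, for every unit vector $h$ with $\max_i|h_i|\le M/\sqrt n$,*
$$\inf_{\hat\vartheta}\sup_{N\in\mathcal U_m}\mathbb E\min\{1,|\hat\vartheta-h^Tf(N)h|\}\asymp\psi_D.$$
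*The upper bound holds for every unit vector $h$.*

In particular, a fixed diagonal loading does not remove any step of the staircase. The choice $f(z)=1/z$ with $h=n^{-1/2}(1,\dots,1)^T$ gives the relative error for the minimum portfolio variance under a sparse covariance.

## 5. Numerical illustration

The table evaluates Corollary 2(3) for $n=J^{5/4}$ and $m=J^b$. It is computed from the formula and involves no simulation.

| Range of $b$ | Decisive $k$ | Exponent $e$ |
|---|---|---|
| $[0,\ 1/4]$ | 1 | $1/2$ |
| $[1/4,\ 5/16]$ | 2 | $1-2b$ |
| $[5/16,\ 3/8]$ | 2 | $3/8$ |
| $[3/8,\ 5/12]$ | 3 | $3(1-2b)/2$ |
| $[5/12,\ 7/16]$ | 3 | $1/4$ |
| $[7/16,\ 15/32]$ | 4 | $2(1-2b)$ |
| $[15/32,\ 19/40]$ | 4 | $1/8$ |
| $[19/40,\ 1/2)$ | 5 | $5(1-2b)/2$ |

At $b=7/16$, for example, the plug-in error $\epsilon$ is $J^{-1/16+o(1)}$. The remainder bound $\epsilon^2$ for a first-order correction is $J^{-1/8+o(1)}$. The minimax error is $J^{-1/4+o(1)}$.

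## 6. Discussion and Conclusion

Under (A1)–(A4), the effects of the spatial dimension, the temporal dimension and the noise sparsity on the activity index are all given by (1.3). For diagonal noise the rate is $J^{-1/2}$, even when $n$ is far larger than $J$. For correlated noise and $n\ge J^{1+\delta}$, the index becomes estimable at the same sample size as $N$ itself, but it can then be estimated much more accurately than $N$.

The results have several limitations.

- The target is the population index, including whatever source cancellation it contains. Whether its peaks lie at the true sources is a separate question.
- The upper bounds use independent Gaussian samples and known bounds $m$, $q$ and $M$. The lower bounds apply to every larger model, including models with temporal dependence.
- The search in (2.1) involves a number of subsets that is polynomial in $p$ only for fixed $q$.
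- Condition (A4) excludes the region where both $n\le J^{1+o(1)}$ and $m\ge J^{1/2-o(1)}$. The decisive order $k$ can diverge there, and our constants depend on it.

## 7. Proofs

### 7.1 The rate sequence

**Lemma 7** *Under (A4):*

*(i) $\lambda_1\asymp J^{-1/2}$. For every $k$, we have $\lambda_k\le\epsilon$ and $\lambda_k^k\le n^{(k-1)/2}J^{-k/2}$. For $k\le s$, the two sides of the last inequality have the same order.*

*(ii) $\min(1,\epsilon)^K\lesssim\psi_K$, and $\psi\asymp\psi_K$.*

*(iii) If $s<K$ and $\epsilon\le1$, then $\epsilon^{s+2}\lesssim\psi_{s+2}$.*

**Proof.** Part (i) follows from $1+n\le nJ$, from $\log(1+y)\le y$, and from $\log(1+y)\ge y\log2$ on $[0,1]$.

For (ii), first let $n\ge J^{1+\delta}$. The choice of $K$ gives $n^{1-1/K}\ge Jn^{\delta/3}$. Since $\lambda_K$ increases with $m$,
$$\lambda_K^2\ge\frac{\min(m^2,J)}{J}\cdot\frac\delta3\log n\gtrsim\min(1,\epsilon)^2.$$
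If $n<J^{1+\delta}$, then $m\le J^{1/2-\delta}$. Hence $\epsilon\le J^{-\delta/2}$ and $\epsilon^K\le J^{-1/2}$. This proves the first claim. The second follows because $\min(1,\lambda_k^k)\le\min(1,\epsilon)^K$ for $k>K$.

For (iii), the maximality of $s$ gives $n^{1-1/(s+2)}/m^2\ge n^{1/\{(s+1)(s+2)\}}$. If $n\ge\sqrt J$, then $\ell\le3\log n$, so $\lambda_{s+2}\gtrsim\epsilon$. If $n<\sqrt J$, then $m^2<\sqrt J$, so $\epsilon^{s+2}\le\epsilon^3\lesssim J^{-1/2}$. ∎

### 7.2 Upper bounds

**Lemma 8** *With probability at least $1-2/J$, problem (2.1) is feasible, $\tilde N$ vanishes wherever $N$ does, and*
$$\|N-\tilde N\|\le2A\epsilon,\qquad \pm(L-\tilde L)\preceq6M^2\eta\,C.$$

**Proof.** By Bernstein's inequality and a union bound, all entries of $\hat N_0-N$ are at most $A\sqrt{\ell/J}$ in absolute value, with probability at least $1-1/J$. On this event, $N-\tilde N$ vanishes wherever $N$ does, and its absolute row sums are at most $2A\epsilon$.

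The constraint (2.1) involves at most $(p+1)^{2q}$ subspaces, each of dimension at most $6q$. Whiten each subspace, take a $1/4$-net of its unit sphere, and apply Bernstein's inequality. This shows that
$$|w^T(\hat C_0-C)w|\le\tfrac\eta2w^TCw,\qquad |w^T(\hat N_0-N)w|\le\tfrac\eta2w^TNw$$
on all these subspaces, except with probability at most $4(p+1)^{2q}9^{6q}e^{-cJ_*\eta^2}\le1/J$. Here $c>0$ is absolute and we used (A4).

Since $\eta\le1$, these inequalities show that $L$ satisfies (2.1). Comparing $L$ with $\tilde L$ then gives $|w^T(L-\tilde L)w|\le6\eta\,w^TCw$ on the subspaces.

One of the subspaces contains the ranges of both $L$ and $\tilde L$. For an arbitrary $w$, let $w_1$ be its orthogonal projection onto that subspace. Then $w^T(L-\tilde L)w=w_1^T(L-\tilde L)w_1$, and
$$w_1^TCw_1\le w^TLw+M|w|^2\le M^2w^TCw.\qquad∎$$

For a random $n\times n$ matrix $X$, define
$$\alpha(X)^2=\sup_{u,w}\mathbb E|u^TXw|^2,\qquad \beta(X)^2=\sup_w\mathbb E|Xw|^2,$$
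where $u$ and $w$ are complex unit vectors. Both $\alpha$ and $\beta$ obey the triangle inequality, and $\alpha\le\beta\le\sqrt n\,\alpha$. If $X_1,\dots,X_r$ are independent and $X_j^T=X_j$, conditioning on all factors except $X_l$ gives
$$\alpha(X_1\cdots X_r)\le\alpha(X_l)\prod_{j\ne l}\beta(X_j). \tag{7.1}$$

The next lemma shows that thresholding reduces $\alpha$, although the entries of a sample covariance are dependent.

**Lemma 9** *Let $N\in\mathcal U_m$ and $t\le\sqrt{J_*}$. Put $W_{ij}=\mathrm{soft}((\hat N_1)_{ij})$ if $N_{ij}=0$, and $W_{ij}=0$ otherwise. Then $\alpha(W)^2\lesssim J^{-1}e^{-ct^2}$, where $c>0$ depends only on $M$.*

**Proof.** It suffices to bound $\mathbb EF^2$ for $F=\sum_{i,j}a_{ij}W_{ij}$, where $(a_{ij})$ is real and symmetric, $\sum a_{ij}^2\le1$, and $a_{ij}=0$ whenever $N_{ij}\ne0$.

Let $X_i\in\mathbb R^{J_*}$ hold the samples of sensor $i$. When $N_{ij}=0$, the variable $X_i^TX_j$ has a symmetric law. Hence $\mathbb EF=0$. The Gaussian Poincaré inequality gives
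$$\mathbb EF^2\le\frac{4M}{J_*^2}\sum_i\mathbb E\Big|\sum_ja_{ij}1_{ij}X_j\Big|^2,\qquad 1_{ij}=1\{|X_i^TX_j|>t\sqrt{J_*}\}.$$

Fix $i$ and condition on $X_i$, which is independent of $(X_j:N_{ij}=0)$. For these $j$, write $X_j=g_jX_i/|X_i|+X_j^\perp$ with $X_j^\perp$ orthogonal to $X_i$. The vector $(g_j)$ is centered Gaussian, its covariance is a principal submatrix of $N$, and it is independent of $(X_j^\perp)$. Also $1_{ij}$ is an even function of $g_j$. The orthogonal components therefore contribute at most $J_*M\sum_ja_{ij}^2\mathbb E(1_{ij}\mid X_i)$.

For the parallel component, let $R$ be the correlation matrix of $(g_j)$. By the Schur product theorem, all its positive entrywise integer powers have norm at most $\|R\|\le M^2$. Expanding the centered functions $g_j1_{ij}$ in Hermite polynomials gives
$$\mathbb E\Big[\Big(\sum_ja_{ij}g_j1_{ij}\Big)^2\Bigm|X_i\Big]\le M^2\sum_ja_{ij}^2\,\mathbb E(g_j^21_{ij}\mid X_i).$$

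Finally, the Cauchy–Schwarz and Bernstein inequalities give
$$\mathbb E\{(1+g_j^2)1_{ij}\}\lesssim(\mathbb E1_{ij})^{1/2}\lesssim e^{-ct^2}.$$
Summing over $i$ and $j$ proves the lemma. ∎

From now on we condition on block $0$ and assume the event of Lemma 8. Put $\Delta=C-\tilde C$. Let $Q=Q^T$ be a complex matrix determined by block $0$, with $\|C^{1/2}Q\|\lesssim1$. Then also $\|Q\|\lesssim1$. Write $X^\circ=QXQ$, and define
$$R_r=U_1^\circ\cdots U_r^\circ\quad(r\le s),\qquad R_{s+1}=\prod_{l=1}^{s+1}U_l^\circ-\prod_{l=1}^{s+1}(U_l-T_l)^\circ\quad(s<K).$$
If $\Omega=Q^2$, then $P_r=QR_rQ$.

**Lemma 10** *If $\epsilon\le1$, then $\alpha(R_r-(\Delta^\circ)^r)\lesssim\psi_r$ for $1\le r\le\min(s+1,K)$. The same holds for the baseline version.*

**Proof.** Write $U_l=\Delta+Z_l$, where $Z_l=\hat C_l-C$. The Gaussian fourth moment formula gives $\alpha(Z_l^\circ)\lesssim J^{-1/2}$. Lemma 8 gives $\|\Delta^\circ\|\lesssim\epsilon+\eta\lesssim1$.

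Let $r\le s$ and expand the product $R_r$. By (7.1) and Lemma 7(i), a term with $j\ge1$ factors $Z_l^\circ$ has
$$\alpha\lesssim n^{(j-1)/2}J^{-j/2}\lesssim\lambda_j^j. \tag{7.2}$$
This proves the claim for $r\le s$.

Now let $r=s+1\le K$, and put $y=n^{1-1/r}/m^2>1$. Write $T_l=T_l'+W_l$, where $T_l'$ holds the entries on the support of $N$. Then
$$U_l-T_l=B_l+Z_l-W_l,\qquad B_l=(L-\tilde L)+(N-\tilde N-T_l').$$
Since $\tilde N$ vanishes off the support of $N$, Lemma 9 applies to $W_l$. For large $A$ it gives $\alpha(W_l^\circ)\lesssim J^{-1/2}y^{-K/2}$.

The matrix $N-\tilde N-T_l'$ vanishes off the support of $N$, and its $(i,j)$ entry is bounded by $|(\hat N_l-N)_{ij}|+t/\sqrt{J_*}$. The Cauchy–Schwarz inequality in each row, together with Lemma 8, gives
$$\beta(B_l^\circ)\lesssim m(1+t)/\sqrt J+\eta\lesssim\lambda_r+\eta\lesssim1.$$

Expand both products in $R_r-(\Delta^\circ)^r$, and call $Z_l^\circ$ and $W_l^\circ$ noise factors. The term $Z_1^\circ\cdots Z_r^\circ$ cancels. Every remaining term has one factor from each block, so (7.1) applies. There are three kinds of terms.

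- The term $B_1^\circ\cdots B_r^\circ$ has $\alpha\lesssim\lambda_r^r+\eta^2\lesssim\lambda_r^r+\lambda_1$.
- A term with $j$ noise factors, where $1\le j\le s$, obeys (7.2).
- A term with $r$ noise factors contains some $W_l^\circ$. It has
$$\alpha\lesssim y^{-r/2}n^{(r-1)/2}J^{-r/2}=(m^2/J)^{r/2}\lesssim\lambda_r^r.$$

Independence within a block was never used, so the argument also covers the baseline version. ∎

**Proof of Theorem 1(1).** The complement of the event of Lemma 8 contributes at most $2/J$ to the risk. By Lemma 7(ii), we may assume that $\epsilon$ is below a small constant, since otherwise $\psi\gtrsim1$. Lemma 8 then gives $\frac34C\preceq\tilde C\preceq\frac54C$.

Take $Q=\tilde C^{-1/2}$. Then $\|\Delta^\circ\|\le1/3$ and
$$C^{-1}=Q\sum_{r\ge0}(-\Delta^\circ)^rQ.$$
The terms of the series that are not estimated have total norm $\lesssim(\epsilon+\eta)^{s+2}$ if $s<K$, and $\lesssim(\epsilon+\eta)^{K+1}$ if $s=K$. Both are $\lesssim\psi$, by Lemma 7 and $\eta^2\lesssim J^{-1/2}$.

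Put $\Gamma=H^TC^{-1}H$ and $\xi=\|\Gamma^{-1/2}(\hat\Gamma-\Gamma)\Gamma^{-1/2}\|$. The three columns of $QH\Gamma^{-1/2}$ have bounded norm, so Lemma 10 gives $\mathbb E\xi\lesssim\psi$. We have $(1-\xi)\Gamma\preceq\hat\Gamma\preceq(1+\xi)\Gamma$. Hence, when $\xi\le1/2$,
$$|\log\mathrm{tr}(\hat\Gamma^{-1})-\log S(C)|\le2\xi.$$
The same argument applies to $S(N)$, with a variable $\xi'$ in place of $\xi$. The truncated loss of $\widehat{\mathrm{NAI}}$ is then at most $2\xi+2\xi'$ in all cases. ∎

**Proof of the upper bound in Theorem 6.** The assumptions imply $\epsilon\to0$. Fix a positively oriented contour around $[1/M,M]$, on and inside which $f$ is holomorphic. Then
$$h^Tf(N)h=-\frac1{2\pi\mathrm i}\oint f(z)\,h^T(N-zI)^{-1}h\,dz.$$
Use the baseline version with $\Omega=(\tilde N-zI)^{-1}$. Replace $(N-zI)^{-1}$ by $\sum_{r\le\min(s+1,D)}(-1)^rP_r$, and take the real part of the integral as the estimate. If the integral is undefined, use $0$.

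On the event of Lemma 8, the spectral decomposition of $\tilde N$ gives a symmetric square root $Q$ of $\Omega$ that is uniformly bounded on the contour. By Lemma 10, the estimated terms contribute an error $\lesssim\psi_D$.

If $D<\infty$, each term of order $r>D$ in the series for $(N-zI)^{-1}$ integrates to zero, because its integrand is $O(|z|^{-2})$ at infinity. So a remainder arises in only two cases. If $s<K$ and $D\ge s+2$, it is $O(\epsilon^{s+2})$. If $s=K$ and $D\ge K+1$, it is $O(\epsilon^{K+1})$. In both cases it is $\lesssim\psi_D$ by Lemma 7. ∎

### 7.3 Lower bounds

We use the following form of Le Cam's method. Suppose that two priors give data laws within total variation distance $0.1$. Let $v_0$ and $v_1$ be numbers at distance $\zeta$. Suppose that prior $i$ gives probability at least $0.9$ to admissible parameters whose target is within $\zeta/4$ of $v_i$. The test that selects the $v_i$ nearer to the estimate has total error at least $0.9$. Hence, at some admissible parameter, the estimate errs by at least $\zeta/4$ with probability at least $0.35$. The minimax risk is therefore $\gtrsim\min(1,\zeta)$.

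**The priors.** Fix an integer $k\ge1$ and a number $\mu\in(1/M,M)$. Constants may now depend on them. Assume that $m/\log n\to\infty$.

Let $h$ be a matrix with one or three orthonormal columns, whose rows $h_i$, written as column vectors, satisfy $|h_i|\le M/\sqrt n$. At least $n/(2M^2)$ rows have $|h_i|^2\ge1/(2n)$. Cover the unit sphere by finitely many sets of angular diameter at most $\pi/3$. This gives a set $V^*$ of sensors with $|V^*|\gtrsim n$ and
$$h_i^Th_j\ge1/(4n),\qquad i,j\in V^*.$$

Choose disjoint layers $V_0,\dots,V_k\subset V^*$ of a common size $d\asymp n$. Write $i\sim j$ when $i$ and $j$ lie in consecutive layers. Call the vertices of $V_1,\dots,V_{k-1}$ *interior*. For a small constant $c_1>0$, put
$$m_*=\tfrac18\min(m,\sqrt n),\qquad \rho=m_*/d,\qquad \lambda=c_1\min(1,\lambda_k),\qquad \tau=\lambda/m_*.$$
The implied constants in Lemmas 11 and 12 do not depend on $c_1$. Considering the cases $m\le\sqrt n$ and $m>\sqrt n$ separately gives
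$$J\tau^2\le64c_1^2\log(1+y),\qquad\text{where } y=n^{1-1/k}/m_*^2. \tag{7.3}$$

For $\varphi\in[0,\pi]$, generate a noise covariance as follows.

1. Set $\theta_i=0$ on $V_0$ and $\theta_i=\varphi$ on $V_k$. Give the interior vertices independent uniform angles $\theta_i$.
2. Independently for each pair $i\sim j$, draw a Poisson$(\rho)$ number of edges joining $i$ and $j$.
3. Give each edge a conditionally independent sign $\sigma=\pm1$ with mean $\cos(\theta_i-\theta_j)$.
4. With $e_i$ denoting the coordinate vectors, put
$$N=\mu I+E,\qquad E=\tau\sum_{\text{edges}}(e_i+\sigma e_j)(e_i+\sigma e_j)^T.$$

Let $\bar d$ be the largest degree. Each degree is Poisson with mean at most $2m_*$, and $m_*/\log n\to\infty$. Chernoff's bound gives $\mathbb P(\bar d\le4m_*)\to1$, and $\mathbb E\bar d^{\,j}\lesssim m_*^j$ for each fixed $j$. The absolute row sums of $E$ are at most $2\tau\bar d$. So for small $c_1$, with probability tending to one,
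$$\|E\|\le8\lambda\quad\text{and}\quad N\in\mathcal U_m. \tag{7.4}$$

The next lemma shows that the priors with $\varphi=0$ and $\varphi=\pi$ first differ in the $k$-th moment.

**Lemma 11** *For $r<k$, we have $\mathbb E_0h^TE^rh=\mathbb E_\pi h^TE^rh$. Moreover,*
$$\mathbb E_0h^TE^kh-\mathbb E_\pi h^TE^kh=\lambda^kG,\qquad \mathrm{tr}\,G\gtrsim1,\quad\|G\|\lesssim1.$$
*For $1\le r\le k$, each entry of $h^TE^rh$ has variance $\lesssim\lambda^{2r}/n$ under either prior.*

**Proof.** Passing from $\varphi=0$ to $\varphi=\pi$ amounts to reversing the signs of the coordinates in $V_k$. So only the entries $(E^r)_{ij}$ with $i\in V_k$ and $j\notin V_k$, and their transposes, matter.

If $j$ is outside the layers, the entry is zero. If $j$ is interior, the entry has mean zero, because the shift $\theta_j\mapsto\theta_j+\pi$ reverses the sign of coordinate $j$ and preserves the prior. If $j\in V_0$, the entry is zero for $r<k$.

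For $r=k$ and $j\in V_0$, the entry is a sum over the $d^{k-1}$ paths that meet each layer once. Given the angles, the entries $E_{uv}$ along a path are independent with means $\rho\tau\cos(\theta_u-\theta_v)$. Averaging over each interior angle contributes a factor $1/2$. Thus
$$\mathbb E_\varphi(E^k)_{ij}=2^{1-k}\lambda^kd^{-1}\cos\varphi.$$
It follows that $G=2^{2-k}(ab^T+ba^T)/d$, where $a=\sum_{i\in V_0}h_i$ and $b=\sum_{i\in V_k}h_i$. The bounds on $G$ follow from $a^Tb\ge d^2/(4n)$ and $|a||b|\le M^2d^2/n$.

For the variances, generate the signs from independent uniform variables attached to the edges, and apply the Efron–Stein inequality. Suppose that resampling one input changes $E$ to $E'$, and that both graphs have degrees at most $d'$. Telescoping $E^r-E'^r$ shows that an entry of $h^TE^rh$ changes by at most
$$\frac{rM^2}{n}(2\tau d')^{r-1}\sum_{i,j}|E_{ij}-E'_{ij}|.$$
When an angle is resampled, the last sum is at most $4\tau\bar d$. The angles therefore contribute $\lesssim n\cdot n^{-2}\lambda^{2r}$.

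When the edges of one pair and their uniform variables are resampled, the sum is at most $4\tau w$, where $w$ is the total of the old and new edge counts. The variable $w$ is Poisson$(2\rho)$ with $\rho\le1$, and it is independent of all other edges. The $kd^2$ pairs therefore contribute
$$\lesssim d^2n^{-2}\rho\tau^2\lambda^{2r-2}\lesssim\lambda^{2r}/n.\qquad∎$$

The following lemma is the main step.

**Lemma 12** *Draw $N$ from the prior with angle $\varphi$, and then draw $2J$ independent samples from $\mathcal N(0,N)$. Let $\mathbb P_\varphi$ be the law of the samples. For sufficiently small $c_1$, we have $\|\mathbb P_0-\mathbb P_\pi\|_1\lesssim c_1^k$.*

**Proof.** *Step 1: a convolution formula.* We work in the commutative Banach algebra of finite signed measures on $\mathbb R^{n\times2J}$, with convolution $*$ and total variation norm $\|\cdot\|_1$.

Let $\gamma$ be the law with independent $\mathcal N(0,\mu)$ entries. Let $\kappa_{ij}^\pm$ be the law of $\sqrt\tau(e_i\pm e_j)g^T$, where $g\sim\mathcal N(0,I_{2J})$. Put
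$$\chi_{ij}=\chi_{ji}=\tfrac\rho2(\kappa_{ij}^+-\kappa_{ij}^-).$$
Given the angles, the numbers of positive and negative edges on a pair are independent Poisson variables. Each edge adds an independent matrix with law $\kappa_{ij}^\pm$ to the data. Therefore $\mathbb P_\varphi=\gamma*\mathbb E\Pi_\theta$, where $\mathbb E$ averages over the interior angles and
$$\Pi_\theta=\exp_*\sum_{\{i,j\}:\,i\sim j}\Big\{\tfrac\rho2(\kappa_{ij}^++\kappa_{ij}^-)-\rho\delta_0+\cos(\theta_i-\theta_j)\chi_{ij}\Big\}.$$
Here $\delta_0$ is the unit mass at zero. The measure $\Pi_\theta$ is a compound Poisson probability measure. It is smooth in $\theta$ in the norm $\|\cdot\|_1$, and
$$\partial_{\theta_i}\Pi_\theta=-\sum_{j\sim i}\sin(\theta_i-\theta_j)\,\chi_{ij}*\Pi_\theta.$$

*Step 2: integration by parts.* For an integer vector $\nu$ indexed by the vertices, with $\sum_i\nu_i=0$, define $F(\nu)=\mathbb E\{\sin(\nu^T\theta)\Pi_\theta\}$. Then
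$$\partial_\varphi\mathbb E\Pi_\theta=-\sum_{i\in V_k}\sum_{j\sim i}\chi_{ij}*F(e_i-e_j). \tag{7.5}$$
If $\nu$ is supported in $V_k$, then $\nu^T\theta=0$ and $F(\nu)=0$. If $\nu_i\ne0$ at an interior vertex $i$, integration by parts in $\theta_i$ gives
$$F(\nu)=\frac1{\nu_i}\mathbb E\{\cos(\nu^T\theta)\,\partial_{\theta_i}\Pi_\theta\}=-\frac1{2\nu_i}\sum_{j\sim i}\chi_{ij}*\{F(\nu+e_i-e_j)-F(\nu-e_i+e_j)\}. \tag{7.6}$$

We claim that, for each $1\le r\le k$,
$$\partial_\varphi\mathbb E\Pi_\theta=\sum_\omega a_\omega\,\chi_\omega*F(\nu_\omega),\qquad|a_\omega|\le1, \tag{7.7}$$
where the terms have the following properties.

- Each $\omega$ carries a sequence of $r$ adjacent pairs, possibly with repetitions. The first pair meets $V_k$, and each later pair meets an earlier one.
- $\chi_\omega$ is the convolution of the corresponding $r$ measures $\chi_{ij}$.
- $\nu_\omega$ sums to zero and is supported in the set $V(\omega)$ of vertices of these pairs.
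- Each sequence of pairs occurs in at most $2^{r-1}$ terms.

For $r=1$ this is (7.5). If $r<k$, then $V(\omega)$ does not meet $V_0$, which is at distance $k$ from $V_k$. So either $\nu_\omega$ is supported in $V_k$ and the term vanishes, or we can apply (7.6) at the first interior vertex in its support. This proves the claim for $r+1$.

Take $r=k$. There are $\lesssim d^{k+1}$ terms, and only a bounded number of them share any given vertex set. Let $g_\omega$ be the density of $\chi_\omega*\gamma$ with respect to $\gamma$. By (7.7),
$$\partial_\varphi\mathbb P_\varphi=\mathbb E\Big[\Pi_\theta*\sum_\omega a_\omega\sin(\nu_\omega^T\theta)\,\chi_\omega*\gamma\Big].$$
Convolution with a probability measure does not increase $\|\cdot\|_1$. Hence
$$\|\partial_\varphi\mathbb P_\varphi\|_1\le\sup_\theta\Big\|\sum_\omega a_\omega\sin(\nu_\omega^T\theta)\,g_\omega\Big\|_{L^2(\gamma)}. \tag{7.8}$$

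*Step 3: orthogonality.* The function $g_\omega$ depends only on the rows in $V(\omega)$. Deleting row $i$ commutes with convolution and maps $\kappa_{ij}^+$ and $\kappa_{ij}^-$ to the same measure. So integrating $g_\omega$ over any one row in $V(\omega)$, under $\gamma$, gives zero. Consequently $g_\omega$ and $g_{\omega'}$ are orthogonal unless $V(\omega)=V(\omega')$. By (7.8),
$$\|\partial_\varphi\mathbb P_\varphi\|_1^2\lesssim d^{k+1}\max_\omega\|g_\omega\|_{L^2(\gamma)}^2. \tag{7.9}$$

*Step 4: the norm of one term.* Let $\omega$ have pairs $\{i_l,j_l\}$, $1\le l\le k$. For $z\in\mathbb C^k$, put
$$E(z)=\tau\sum_{l=1}^k\big\{e_{i_l}e_{i_l}^T+e_{j_l}e_{j_l}^T+z_l(e_{i_l}e_{j_l}^T+e_{j_l}e_{i_l}^T)\big\}.$$
For $\sigma\in\{\pm1\}^k$, let $\Lambda_\sigma$ be the density with respect to $\gamma$ of $2J$ samples with covariance $\mu I+E(\sigma)$. Then
$$g_\omega=(\rho/2)^k\sum_\sigma\sigma_1\cdots\sigma_k\Lambda_\sigma.$$
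A Gaussian integral gives $\int\Lambda_\sigma\Lambda_{\sigma'}\,d\gamma=\Psi(\sigma,\sigma')$, where
$$\Psi(z,z')=\det\{I-\mu^{-2}E(z)E(z')\}^{-J}.$$
Writing the differences as integrals of derivatives, we obtain
$$\|g_\omega\|_{L^2(\gamma)}^2=(\rho/2)^{2k}\int_{[-1,1]^{2k}}\partial_{z_1}\cdots\partial_{z_k}\partial_{z_1'}\cdots\partial_{z_k'}\Psi\;dz\,dz'.$$

Put $R=\max\{1,(\tau\sqrt J)^{-1}\}$. On the polydisc of radius $2R$, the matrix $E(z)$ has rank at most $2k$ and norm at most $3k\tau R$. The number $\tau R=\max(\tau,J^{-1/2})$ is small. So $\Psi$ is holomorphic there, and the series for $\log\det$ gives
$$|\Psi|\le\exp(B_1J\tau^2R^2)\le\exp\{B_1(1+J\tau^2)\},$$
where $B_1$ depends only on $k$ and $\mu$. Cauchy's estimate with radius $R$ in each variable yields
$$\|g_\omega\|_{L^2(\gamma)}^2\lesssim\rho^{2k}(J\tau^2)^ke^{B_1J\tau^2}.$$

*Step 5: conclusion.* We have $d^{k+1}\rho^{2k}\asymp y^{-k}$. Choose $c_1$ so that $64B_1c_1^2\le1/2$. Then (7.3) and (7.9) give
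$$\|\partial_\varphi\mathbb P_\varphi\|_1^2\lesssim\Big\{\frac{c_1^2\sqrt{1+y}\,\log(1+y)}{y}\Big\}^k\le c_1^{2k},$$
because $\log(1+y)\le y/\sqrt{1+y}$. Integrating over $\varphi\in[0,\pi]$ proves the lemma. ∎

**Proof of the lower bound in Theorem 6.** By Lemma 7(ii), it suffices to prove a lower bound of order $\min(1,\lambda_k)^k$ for each $k\le\min(D,K)$. Since $k\le D$ and $f$ is analytic, we can choose $\mu$ with $f^{(k)}(\mu)\ne0$. For $\varphi\in\{0,\pi\}$, define
$$\Theta_\varphi=\sum_{r=0}^k\frac{f^{(r)}(\mu)}{r!}\,\mathbb E_\varphi h^TE^rh.$$
Lemma 11 gives
$$\Theta_0-\Theta_\pi=\frac{f^{(k)}(\mu)}{k!}\lambda^kG. \tag{7.10}$$
By (7.4), Taylor's theorem, Lemma 11 and Chebyshev's inequality, each prior gives probability at least $0.9$ to the event
$$N\in\mathcal U_m,\qquad\|h^Tf(N)h-\Theta_\varphi\|\lesssim\lambda^{k+1}+\lambda/\sqrt n. \tag{7.11}$$
The implied constant does not depend on $c_1$, and $\lambda^{k+1}\le c_1\lambda^k$.

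For $k=1$, the last term in (7.11) is $o(\lambda)$, since $n\to\infty$. Fix $c_1$ small. Lemma 12 and Le Cam's method then give a lower bound of order $\lambda_1\asymp J^{-1/2}$.

For $k\ge2$, we may therefore assume
$$\min(1,\lambda_k)^k>J^{-1/2}. \tag{7.12}$$
By Lemma 7(i), this forces $n\ge J$. Hence $n^{-1/2}\lambda^{1-k}=O(J^{-1/(2k)})$ for fixed $c_1$, and the last term in (7.11) is again $o(\lambda^k)$. Lemma 12 and Le Cam's method give the required bound. ∎

**Proof of Theorem 1(2).** Let the only source be at the location of interest, with $L=vHH^T$. The matrix inversion formula gives $(H^TC^{-1}H)^{-1}=vI_3+(H^TN^{-1}H)^{-1}$. With $h=H/\sqrt n$, it follows that
$$\mathrm{NAI}=1+\frac{3nv}{\mathrm{tr}\{(h^TN^{-1}h)^{-1}\}}. \tag{7.13}$$

First take $N=I$ and $v\in\{1,1+cJ^{-1/2}\}$. The two matrices $C$ have the same eigenvectors and differ in three eigenvalues, by a factor of at most $1+cJ^{-1/2}$. The Kullback–Leibler divergence between the data laws is thus $O(c^2)$. The two values of $\log\mathrm{NAI}=\log(1+nv)$ differ by $\gtrsim cJ^{-1/2}$. A small $c$ gives $\mathcal R\gtrsim J^{-1/2}$.

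It remains to treat each $2\le k\le K$ that satisfies (7.12). That inequality gives $n\ge J$ and $\epsilon^2\ge J^{-1/2}$. Hence $m/\ell\ge J^{1/4}\ell^{-3/2}\to\infty$ by (A4), and the priors above are available.

Take $\mu=1$, $f(z)=1/z$ and $v=1$. The two recordings are obtained from $2J$ noise samples by adding an independent signal with a fixed law. So Lemma 12 bounds the distance between the two data laws.

Formulas (7.10) and (7.11) hold for the three-column matrix $h$, and $\Theta_\varphi=I_3+O(\lambda)$. Therefore, for small $c_1$,
$$|\mathrm{tr}\,\Theta_0^{-1}-\mathrm{tr}\,\Theta_\pi^{-1}|=\lambda^k\,|\mathrm{tr}(\Theta_0^{-1}G\,\Theta_\pi^{-1})|=\lambda^k\{\mathrm{tr}\,G+O(\lambda)\}\gtrsim\lambda^k.$$
On the event (7.11), the quantity $\mathrm{tr}\{(h^TN^{-1}h)^{-1}\}$ is within $\{O(c_1)+o(1)\}\lambda^k$ of $\mathrm{tr}\,\Theta_\varphi^{-1}$.

The function $u\mapsto\log(1+3n/u)$ is bi-Lipschitz on $[3/M,3M]$, uniformly in $n$. By (7.13), Le Cam's method with a small fixed $c_1$ gives $\mathcal R\gtrsim\min(1,\lambda_k)^k$. Thus $\mathcal R\gtrsim\psi_K\asymp\psi$. ∎

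**Proof of Corollary 2.** By Lemma 7,
$$\min(1,\epsilon)^K\lesssim\psi\le J^{-1/2}+\epsilon^2,$$
and $\ell\asymp\log n$ when $n\ge J^{1+\delta}$. This proves (1) and the sufficiency in (2).

For the necessity in (2), the bound $\lambda_2^2=O(J^{-1/2})$ reads $m^2\log(1+\sqrt n/m^2)=O(\sqrt J)$. The left side is at least $\min(m^2,\sqrt n)\log2$, so $m^2=O(\sqrt J)$. The logarithm is then of order $\log n$, which gives $m^2\log n=O(\sqrt J)$.

For (3), note that $\lambda_k^2=J^{\min\{2b,\,a(1-1/k)\}-1+o(1)}$ for each fixed $k$. Since $b<1/2$ and $\lambda_k\le\epsilon$, only finitely many $k$ can affect the exponent. ∎
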